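# Trunks, Spurs, & Coin Flips: The Competitive Ratio of Online Steiner Tree in Every Normed Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robot warehouse that adds charging stations on demand has to keep them connected. Hamann, Markarian, Meyer auf der Heide, and Wahby modeled this task as the *Online Connected Dominating Set* problem (OCDS) and asked how much geometry can help. The geometric core of their question is the *Online Steiner Tree* problem, in which $k$ points arrive one by one and must be connected by segments.

We determine the optimal competitive ratio of this problem, up to absolute constant factors, for every real normed space of dimension at least two and every $k\ge2$. The ratio is $\log k$ divided by a parameter defined through martingales in the unit ball. One simple deterministic algorithm attains it in all these spaces, and the lower bound holds for randomized algorithms. As a consequence, a fixed Banach space of dimension at least two has ratio $\Theta(\log k/\log\log k)$ if it is superreflexive, and $\Theta(\log k)$ otherwise. We also obtain tight bounds for $\ell_p^d$, uniformly in $p$, $d\ge2$, and $k$, for the worst polygonal floor with $h$ obstacles, and for OCDS on unit disk graphs whose nodes densely fill a square.

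**2012 ACM Subject Classification** Theory of computation → Online algorithms

**Keywords and phrases** Steiner tree, connected dominating set, competitive analysis, normed space, martingale, superreflexivity, geometric graph

## 1 Introduction

How much does a warehouse pay for not knowing where its robots will work tomorrow? Whenever a new area becomes busy, it needs a charging station, and a chain of relay stations must join it to the old ones. Hamann *et al.* [12] formalized this as the *Online Connected Dominating Set* problem (OCDS). A graph on $N$ nodes is known in advance and nodes are requested over time. We must grow a small connected set of nodes that contains each requested node or one of its neighbors. They gave an $\mathcal O(\log^2N)$ bound for general graphs, simulated their algorithm on random geometric graphs, and asked for better ratios that exploit geometry.

The relevant geometry depends on how the robots move. A robot that drives freely measures distance in $\ell_2$, one that follows a grid uses $\ell_1$, and a crane with independent axes uses $\ell_\infty$. If stations can stand almost anywhere, the number of relays is essentially the length of the network. This leads to the following problem.

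▶ **Definition 1.** (Online Steiner Tree problem - OST) Let $X$ be a real normed space. Distinct points of $X$, called *terminals*, arrive one at a time. After each arrival, the algorithm irrevocably buys finitely many segments with arbitrary endpoints, so that all terminals seen so far are connected. Its cost is the total length bought.

Let $\mathcal{OPT}$ be the infimum of the cost of an offline solution. We write $\rho_k(X)$ for the infimum of all $c$ such that some randomized algorithm has expected cost at most $c\cdot\mathcal{OPT}$ on every fixed sequence of at most $k$ terminals. Logarithms are to base two, and throughout the paper
$$n=\lceil\log k\rceil .$$

Connecting each terminal to the nearest earlier one is $\mathcal O(\log k)$-competitive in every metric space [13]. Alon and Azar [1] proved a lower bound of $\Omega(\log k/\log\log k)$ in the Euclidean plane. We show that the factor by which a norm improves on $\log k$ is the following quantity.

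▶ **Definition 2.** (Stiffness) An $n$-step *dyadic martingale* starts at a fixed point $M_0\in X$ and moves by $M_j=M_{j-1}+\sigma_jv_j$. Here $\sigma_1,\dots,\sigma_n$ are independent fair signs, and the *increment* $v_j\in X$ is a function of $\sigma_1,\dots,\sigma_{j-1}$. Let
$$J_X(\varepsilon,n)=\sup\ \mathbb E\,\bigl|\{j\le n:\|v_j\|\ge\varepsilon\}\bigr|,$$
where the supremum is over all such martingales that stay in the closed unit ball. The *stiffness* $s_X(n)$ is the least integer $s\ge1$ with $J_X(2^{-s},n)\ge n/s$. Note that $s_X(n)\le n$.

Our main result, Theorem 9, states that for every $X$ of dimension at least two and every $k\ge2$,
$$\rho_k(X)=\Theta\!\left(\frac{n}{s_X(n)}\right),$$
with constants independent of $X$ and $k$. The upper bound is attained by a deterministic algorithm that knows neither $k$ nor the stiffness.

The formula gives a dichotomy. A fixed Banach space of dimension at least two has ratio $\Theta(\log k/\log\log k)$ or $\Theta(\log k)$, and nothing in between occurs. The first case holds exactly when the space is *superreflexive*, that is, when it has an equivalent uniformly convex norm [11]. The formula also gives the dependence on the dimension $d$. For example, a ratio of order $\log k$ is forced in $\ell_\infty^d$ exactly when $d=\Omega(\log k)$, and in $\ell_1^d$ exactly when $d=k^{\Omega(1)}$.

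Finally, we return to the warehouse. On a Euclidean polygonal floor with $h$ holes, our algorithm has ratio $\mathcal O(\min\{\log k,\ \log(h+2)+\log k/\log\log k\})$, which is optimal for the worst such floor. For unit disk graphs whose nodes densely fill a square of side $D$, the optimal ratio of OCDS is $\Theta(\log D/\log\log D)$.

## 2 Related Work

Our results draw on two lines of research, one on online network design and one on the geometry of normed spaces.

### 2.1 Online Steiner Trees and Connected Dominating Sets

Imase and Waxman [13] showed that the ratio of OST in general metrics is $\Theta(\log k)$. Their lower bound uses diamond graphs. The planar bound of Alon and Azar [1] left a gap of $\log\log k$. The closest earlier upper bound is due to Angelopoulos [2], who matched the planar lower bound on instances whose optimal tree has a restricted structure. We know of no published $o(\log k)$ bound for unrestricted inputs in any normed space of dimension at least two. The plane is a special case of Theorem 9.

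Constant ratios are known for graphs that embed into random trees with constant distortion, such as graphs of bounded pathwidth [19]. For node-weighted graphs, Borst *et al.* [5] obtained a ratio of $\mathcal O(\log k\log N)$. Boyar *et al.* [7] and De *et al.* [10] studied online connected domination in a different model, in which the graph itself arrives over time.

### 2.2 Geometry of Normed Spaces

James [14], Enflo [11], and Pisier [21] characterized superreflexivity by trees, renormings, and martingales. Bourgain [6] gave the first characterization that refers only to distances. Johnson and Schechtman [16] showed that the diamond graphs embed with bounded distortion exactly into the non-superreflexive spaces. The logarithmic side of our dichotomy can be derived from their theorem and [13].

Our lower bound builds on these works. Swapping the order of two slopes to obtain two alternative paths is familiar from diamond embeddings, and Ostrovskii [20] related such families of paths to martingales. Subdividing a path until its alternatives separate is the idea of Alon and Azar [1].

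Our upper bound is guided by the principle behind Jones' traveling salesman theorem [17], that a short curve can bend at only few scales. See [22, 3] for Hilbert and Banach space versions. We do not use these theorems, since we need constants that do not depend on the norm.

## 3 Online Algorithm

The algorithm buys two kinds of connections. A *trunk* joins two terminals. A *spur* joins a terminal to a nearby trunk. For every terminal $x$ other than the first, let $p_x$ be a nearest earlier terminal, and let $r_x=d(x,p_x)$, where $d$ denotes distance.

**Algorithm 1**

> When a terminal $x$ other than the first arrives:
>
> **Step 1:** Compute the distance $\delta_x$ from $x$ to the union of the trunks bought so far. Set $\delta_x=\infty$ if there are none.
>
> **Step 2:** If $\delta_x>r_x/16$, buy a shortest path from $x$ to $p_x$ as a trunk.
>
> **Step 3:** Otherwise, buy a shortest path from $x$ to a nearest point of a trunk as a spur.

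In a normed space, we always take the straight segment as the shortest path. The algorithm also makes sense on a polygonal floor, and Lemmas 3, 5, and 6 hold there with the same proofs.

For a trunk $e$, we write $x_e$ for the terminal that bought it, $p_e$ for its other end, and $|e|$ for its length. Every terminal earlier than $x_e$ is at distance at least $|e|$ from $x_e$. Hence distinct trunks satisfy
$$d(x_e,x_f)\ge\min\{|e|,|f|\}.\tag{1}$$

## 4 Competitive Analysis

Let $W$ be the total length of the trunks. Let $L\le2\cdot\mathcal{OPT}$ be the length of a minimum spanning tree of the terminals. We first charge the spurs to $W$ and $L$. We then bound $W$ by means of a martingale, and finally prove a matching lower bound.

We use the following elementary fact twice. A minimal cover of a subset of the line by finitely many closed intervals splits into two families of pairwise disjoint intervals. Indeed, sort the intervals by left endpoint and take every second one.

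▶ **Lemma 3.** *The spurs have total length at most $256W+24L$.*

**Proof.** Consider any terminal $y$ other than the first. Once $y$ is served, some trunk passes within $r_y/16$ of it. That trunk ends at a terminal earlier than $y$, which is at distance at least $r_y$. So it contains a piece $Q_y$ of length at least $r_y/8$ within distance $r_y/4$ of $y$.

Now let $x$ buy a spur of length $\delta=\delta_x>0$. Since $\delta\le r_x/16$, all other terminals within distance $\delta$ of $x$ arrive after $x$.

*Case 1: no terminal of the entire sequence has distance in $[\delta/8,\delta/4]$ from $x$.* Let $Z_x$ be the part of the spanning tree whose distance from $x$ lies in $(\delta/6,5\delta/24)$. It has length at least $\delta/24$, and its distance from every terminal is at least $\delta/24$.

Suppose $z\in Z_x\cap Z_{x'}$ for a later terminal $x'$ of this case. Then $\delta/24\le d(z,x')\le\delta_{x'}/4$, so $d(x,x')\le(\delta+\delta_{x'})/4<2\delta_{x'}<r_{x'}$. This is impossible. Hence the sets $Z_x$ are disjoint, and these spurs cost at most $24L$.

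*Case 2: some terminal $y_0$ has $\delta/8\le d(x,y_0)\le\delta/4$.* Set $y_{j+1}=p_{y_j}$, and stop at the first $y_m$ that equals $x$ or has distance more than $\delta/2$ from $x$. Then $d(y_0,y_m)\ge\delta/8$, and $y_0,\dots,y_{m-1}$ all arrive after $x$. Associate with a terminal $y$ the interval
$$I_y=[\,d(y_0,y)-r_y,\ d(y_0,y)+r_y\,].$$
The intervals of $y_0,\dots,y_{m-1}$ cover $[0,\delta/8]$.

Call a terminal $y$ *shadowed* if some $x'$ arriving strictly between $x$ and $y$ has $d(y,x')\le r_{x'}/8$. In that case $r_y\le r_{x'}/8$ and $I_y\subseteq I_{x'}$. Starting from each $y_j$ with $j<m$, pass repeatedly from a shadowed terminal to such an $x'$. This ends at an unshadowed terminal $y$, later than $x$, with $I_{y_j}\subseteq I_y$. Summing a geometric series gives $d(y_j,y)\le r_y/7$. Therefore
$$r_y\le d(x,y)\le\delta/2+r_y/7 .$$
So both $r_y$ and $d(x,y)$ are at most $7\delta/12$, and all of $Q_y$ is at distance less than $\delta$ from $x$.

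Among the resulting terminals $y$, choose some whose intervals are disjoint and have total length at least $\delta/16$. Their pieces $Q_y$ are disjoint, and the union $Z_x$ of these pieces has length at least $\delta/256$.

Suppose $z\in Z_x\cap Z_{x'}$ for a later terminal $x'$ of this case, say $z\in Q_y\subseteq Z_x$. Since $d(z,x')<\delta_{x'}$, the trunk containing $Q_y$ was bought after $x'$ was served. So $y$ is later than $x'$, and
$$r_y\le d(y,x')\le r_y/4+\delta_{x'} .$$
This gives $d(y,x')\le\frac43\delta_{x'}\le r_{x'}/12$, although $y$ is unshadowed. Hence the sets $Z_x$ are disjoint, and these spurs cost at most $256W$. ◀

To bound $W$, we arrange trunks so that short ones refine long ones.

▶ **Definition 4.** (Hierarchy) A *hierarchy* is a set $\mathcal H$ of trunks together with a *route* for each $e\in\mathcal H$. A route is a sequence of terminals from $x_e$ to $p_e$, and its consecutive pairs are its *steps*. Each step is either declared *plain* or is a trunk $f\in\mathcal H$ with $|f|\le|e|/4$, traversed in either direction. In the latter case, $f$ is a *child* of $e$. Each trunk occurs at most once as a child in all routes together. The length $|g|$ of a step $g$ is the distance between its ends, and $P$ denotes the total length of all plain steps.

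▶ **Lemma 5.** *There is a hierarchy with $P\le4L$ and $W=\mathcal O\bigl(L+\sum_{e\in\mathcal H}|e|\bigr)$.*

**Proof.** See Appendix A. ◀

Fix such a hierarchy. Merge consecutive plain steps and drop steps of length zero. This does not increase $P$, and it leaves at most $3k$ steps in total.

Call a step in the route of $e$ *initial* if the steps before it have total length at most $|e|/2$. The initial steps have total length at least $|e|/2$. If a child $f$ is initial, then $d(x_e,x_f)\le3|e|/4$, so $x_f$ arrived after $x_e$. Since $x_f$ nevertheless bought a trunk,
$$d(x_f,e)>|f|/16\qquad\text{for every initial child $f$ of $e$.}\tag{2}$$
Given a parameter $0<\beta\le1/4$, call $e$ *bent* if it has an initial child $f$ with $|f|\ge\beta|e|$.

Next we assign weights, from short trunks to long ones. A plain step $g$ has weight $w(g)=|g|$. For a trunk $e$, let $\omega(e)$ be the total weight of the steps of its route.

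- If $\omega(e)\le2|e|$, then $e$ is *tight* and $w(e)=\omega(e)$.
- Otherwise $e$ is *slack* and $w(e)=|e|$.

Thus $|g|\le w(g)\le2|g|$ always holds. A *top* is a tight trunk that is not a child of a tight trunk.

A *descent* is the following random process. It starts at a tight trunk $e$ and picks a step $g$ of its route with probability $w(g)/w(e)$. If $g$ is a tight trunk, the descent continues from $g$. Otherwise it stops, and $g$ is its *final step*. The tight trunks on the way, including the first, are *visited*.

▶ **Lemma 6.**

1. *The slack trunks have total length at most $P$.*
2. *If the descent from each top visits at most $b$ members of a set of tight trunks in expectation, then this set has total length at most $2Pb$.*
3. *The final step of a descent has entropy at most $\log 3k$. In expectation, a descent visits at most $1+\log 3k$ trunks, and at most $4+4\log(3k)/\log\frac1{2\beta}$ trunks that are not bent.*

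**Proof.** Let $\mathcal S$ be the set of slack trunks, and let $\mathcal R$ be the set of tight trunks without a parent. Unfolding the weights gives
$$\sum_{e\in\mathcal S\cup\mathcal R}\omega(e)\le P+\sum_{e\in\mathcal S}|e|\le P+\frac12\sum_{e\in\mathcal S}\omega(e).$$
So the left side is at most $2P$, and the first claim follows.

Every top lies in $\mathcal R$ or is a child of a slack trunk. Hence the tops have total weight at most $2P$. The descent from a top $e_0$ visits each trunk $e$ that it can reach with probability $w(e)/w(e_0)$. As $|e|\le w(e)$, the second claim follows.

There are at most $3k$ possible final steps $g$ for a descent from $e_0$. Their entropy is therefore
$$\mathbb E\log\frac{w(e_0)}{w(g)}\le\log 3k.\tag{3}$$
A move from $e$ to a tight child $f$ multiplies the weight by at most $2|f|/|e|\le1/2$. By (3), at most $1+\log3k$ trunks are visited in expectation.

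At a trunk that is not bent, the descent picks an initial step with probability at least $1/4$. It then either stops or multiplies the weight by less than $2\beta$. The former happens at most once. By (3), the latter happens at most $\log(3k)/\log\frac1{2\beta}$ times in expectation. ◀

▶ **Lemma 7.** *In every normed space $X$, Algorithm 1 has cost $\mathcal O(n/s_X(n))\cdot\mathcal{OPT}$.*

**Proof.** Let $s=s_X(n)$. By Lemmas 3, 5, and 6, it suffices to show that the descent from a top visits $\mathcal O(n/s)$ trunks in expectation. For $s<14$, this follows from Lemma 6. Otherwise set $\beta=2^{6-s}$. Lemma 6 bounds the expected number of visited trunks that are not bent by $\mathcal O(n/s)$. It remains to count the bent ones.

Orient the top, and let each step inherit the direction in which the route of its parent traverses it. The *slope* $m_g$ of a trunk or step $g$ is its displacement vector divided by $w(g)$. Slopes lie in the unit ball. At a tight trunk $e$, the probabilities $\pi_g=w(g)/w(e)$ satisfy $\sum_g\pi_gm_g=m_e$. Hence, given that the descent is at $e$, the expected slope of its final step is $m_e$.

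Let $e$ be tight and bent, with an initial child $f$ of length at least $\beta|e|$. Let $A$ be the set of steps of its route between $x_e$ and $x_f$, and let $\theta=\sum_{g\in A}\pi_g\in[0,1]$. Define
$$v=\sum_{g\in A}\pi_g(m_g-m_e)=\pm\frac{x_f-\bigl(x_e+\theta(p_e-x_e)\bigr)}{w(e)} .$$
The point $x_e+\theta(p_e-x_e)$ lies on the trunk $e$. By (2), $\|v\|\ge\beta/32=2^{-(s-1)}$. For $\sigma=\pm1$, put
$$\pi_g^\sigma=\pi_g\bigl(1+\sigma(\mathbf 1_A(g)-\theta)\bigr).$$
These are two probability vectors with average $\pi$, and $\sum_g\pi^\sigma_gm_g=m_e+\sigma v$.

We now generate the descent with fair coins. Knuth and Yao [18] showed that a finite distribution of entropy $H$ can be sampled exactly with at most $H+2$ fair coins in expectation. At a bent trunk, we first toss a coin $\sigma$ and then sample from $\pi^\sigma$ in this way. At any other trunk, we sample from $\pi$. By concavity of entropy, a visit uses at most $H(\pi)+3$ coins in expectation. By the chain rule and Lemma 6, the total number $T$ of coins satisfies
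$$\mathbb E\,T\le\log3k+3(1+\log3k)\le14n .$$

Let $M_j$ be the expected slope of the final step, given the first $j$ coins. This is a dyadic martingale in the unit ball, and it is constant from time $T$ on. Each visit to a bent trunk produces an increment of norm at least $2^{-(s-1)}$. Cut time into blocks of $n$ coins, and apply Definition 2 to each block conditioned on its past. The expected number of such increments is at most
$$J_X(2^{-(s-1)},n)\sum_{i\ge0}\Pr[T>in]\ \le\ \frac{n}{s-1}\Bigl(1+\frac{\mathbb E\,T}{n}\Bigr)\ \le\ \frac{15n}{s-1},$$
where we used the minimality of $s$. ◀

The next lemma goes the other way and turns a martingale into a request sequence.

▶ **Lemma 8.** *If $\dim X\ge2$, then $\rho_k(X)=\Omega(n/s_X(n))$.*

**Proof.** Let $s=s_X(n)$. Since $\rho_k(X)\ge1$, we may assume $n\ge20s$. Fix a unit vector $u$ and a linear functional $t$ of norm one with $t(u)=1$. Let $Y=\ker t\ne\{0\}$. Call an increment *large* if its norm is at least $4^{-s}$.

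*Step 1: a martingale in $Y$.* We find an $n$-step dyadic martingale in $Y$, bounded in norm by $2$, whose expected number $\mu$ of large increments is at least $n/(8s)$.

If $4^s\ge n/(8s)$, start at $0$ and use a fixed vector of $Y$ of norm $4^{-s}$ for the first $\min\{n,4^s\}$ increments. Let the remaining increments be zero.

Otherwise, take a martingale $M$ in the unit ball that has, in expectation, at least $3n/(4s)$ increments of norm at least $2^{-s}$. We use $M-t(M)u$. The real martingale $t(M)$ is bounded by one, so $\sum_j\mathbb E\,t(v_j)^2\le1$. In expectation, at most $4^{s+1}<n/(2s)$ increments therefore have $|t(v_j)|>2^{-s-1}$. All other increments of norm at least $2^{-s}$ remain large after the projection.

*Step 2: limiting the depth.* View this martingale as a binary tree. Give an inner node the *price* $a=2s+3$ if its increment is large, and the price $1$ otherwise. Cut the inner nodes of each root-to-leaf path greedily into blocks of total price at most $n-1$. Whether a node starts a block depends only on the node and its ancestors. So the blocks partition the inner nodes into subtrees.

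Since $a\le5s\le n/4$, every block of a path except the last has price at least $n/4$. The expected number of blocks on a random path is thus at most $1+4(n+a\mu)/n\le60s\mu/n$. Consequently, there is a subtree $\mathcal T$ in which a random path from its root meets $\mu'\ge n/(60s)$ large increments in expectation.

*Step 3: the requests.* We maintain a polygonal path $\gamma:[0,1]\to X$ with $\gamma(0)=0$ and $t(\gamma(\tau))=\tau$. Its parameter range is divided into intervals, each labeled with a node of the martingale tree. On an interval whose node has value $m$, the path has derivative $u+m$. Hence $\gamma$ is always $3$-Lipschitz. Initially there is one interval, labeled with the root of $\mathcal T$, and we request both ends of $\gamma$.

In each round, we refine every interval $I$ whose node lies in $\mathcal T$. Let this node have value $m$, increment $v$, and price $c$. Toss a new fair coin $\sigma$. Label the first half of $I$ with the child of value $m+\sigma v$, and the second half with the other child. This keeps $\gamma$ fixed at the ends of $I$. Then cut $I$ into $2^c$ equal intervals, which inherit these labels, and request the points of $\gamma$ at the new cuts.

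All intervals have length at least $2^{-(n-1)}$. So there are at most $2^{n-1}+1\le k$ terminals. They lie on the final path, and hence $\mathcal{OPT}\le3$. A node at depth $j$ of $\mathcal T$ labels intervals of total length $2^{-j}$. The intervals refined with a large increment therefore have total length $\mu'$.

*Step 4: the cost.* Fix a deterministic algorithm. When $I$ is refined with a large increment, let $\ell=2^{-a}|I|$. Place an open *test ball* of radius $\ell/2$ around each new terminal whose parameter is in the closed middle half of $I$. These radii sum to at least $|I|/4$. The images of the balls under $t$ are disjoint and lie inside $I$, so all test balls of one round are disjoint.

A point of a bought segment *scores* in a round if it has been bought by the end of that round and lies in one of the round's test balls. Each test ball then contains bought length at least its radius. So the number of scores, integrated over all bought segments, is at least $\mu'/4$.

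Suppose a point $z$ would lie in the test ball around $y$ if the coin of $I$ were $\sigma$. We claim that under the outcome $-\sigma$, the point $z$ lies in no test ball of this or any later round. Let $\bar y$ be the terminal with $t(\bar y)=t(y)$ under $-\sigma$. Then
$$\|y-\bar y\|\ge|I|\cdot\|v\|/2\ge4\ell .$$
A test ball containing $z$ would belong to $I$ or to a subinterval of $I$. Its center $y'$ would thus satisfy $\|y-y'\|<\ell$. Both $y'$ and $\bar y$ lie on the final path, so $\|y'-\bar y\|\le3|t(y')-t(y)|<3\ell$. This gives $\|y-\bar y\|<4\ell$, a contradiction.

A point scores at most once in the round of its purchase. Afterwards, each chance to score depends on a new fair coin, and the first failure is final. So the point scores at most twice in expectation, and the expected cost is at least $\mu'/8\ge n/(480s)$. The input distribution does not depend on the algorithm, so the bound extends to randomized algorithms by averaging. ◀

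Lemmas 7 and 8 together give the main result.

▶ **Theorem 9.** *For every real normed space $X$ of dimension at least two and every $k\ge2$, we have $\rho_k(X)=\Theta(n/s_X(n))$, where $n=\lceil\log k\rceil$ and the constants are absolute. The deterministic Algorithm 1 attains this bound for all $X$ and $k$.*

## 5 Case Study

In this section, we evaluate the formula and then apply the analysis to floors and geometric graphs. We assume $k\ge4$ and write $\log^+z=\max\{0,\log z\}$.

### 5.1 Norms

▶ **Corollary 10.** *Let $X$ be a real Banach space of dimension at least two. If $X$ is superreflexive, then $\rho_k(X)=\Theta(\log k/\log\log k)$. Otherwise $\rho_k(X)=\Theta(\log k)$. The constants may depend on $X$.*

**Proof.** Suppose $X$ is not superreflexive. By James' theorem [14], there is $\varepsilon>0$ such that, for every $n$, the unit ball contains an $n$-step dyadic martingale with all increments of norm at least $\varepsilon$. So $s_X(n)=\mathcal O(1)$.

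Suppose $X$ is superreflexive. By Pisier's theorem [21], there are finite $p$ and $C$ such that $\sum_j\mathbb E\|v_j\|^p\le C$ for all dyadic martingales in the unit ball. Hence $J_X(\varepsilon,n)\le C\varepsilon^{-p}$, and $s_X(n)=\Omega(\log n)$. Taking $n$ increments of norm $1/n$ shows that $s_X(n)\le\lceil\log n\rceil$. ◀

▶ **Corollary 11.** *Let $2\le d\le\infty$, and let $p'=p/(p-1)$. With absolute constants,*
$$\rho_k(\ell_p^d)=\Theta\!\left(\frac{n}{1+\frac{\log n}{p}+\log^+\frac nd}\right)\qquad\text{for }2\le p\le\infty,$$
$$\rho_k(\ell_p^d)=\Theta\!\left(\frac{n}{1+\log^+\frac{n}{\min\{p',\,\log d\}}}\right)\qquad\text{for }1\le p\le2 .$$
*Moreover, $\rho_k(X)=\mathcal O(\rho_k(\ell_\infty^d))$ for every normed space $X$ of finite dimension $d$.*

**Proof.** *Lower bounds on the stiffness.* By John's theorem [15], a $d$-dimensional norm is within a factor $\sqrt d$ of a Euclidean norm. Orthogonality of martingale differences then gives $J_X(\varepsilon,n)\le d/\varepsilon^2$. Hence $s_X(n)=\Omega(1+\log^+(n/d))$.

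For $2\le p<\infty$, Clarkson's inequality [9] states that
$$\tfrac12\bigl(\|x+v\|_p^p+\|x-v\|_p^p\bigr)\ge\|x\|_p^p+\|v\|_p^p .$$
Summing it along the martingale gives $J_X(\varepsilon,n)\le\varepsilon^{-p}$, so $s_X(n)=\Omega((\log n)/p)$.

For $p\le2$, let $b=\min\{p',\log d\}$. There is nothing to prove if $b=\infty$. Otherwise choose $q\in[p,2]$ with $q'=\max\{2,b\}$. Then $\|x\|_q\le\|x\|_p\le2\|x\|_q$. The inequality of Ball, Carlen, and Lieb [4] states that
$$\tfrac12\bigl(\|x+v\|_q^2+\|x-v\|_q^2\bigr)\ge\|x\|_q^2+(q-1)\|v\|_q^2 .$$
It gives $J_X(\varepsilon,n)\le8b/\varepsilon^2$, so $s_X(n)=\Omega(1+\log^+(n/b))$.

*Upper bounds on the stiffness.* Consider the $n$-step martingale in $[-1,1]^m$ that starts at $0$ and changes the coordinates in cyclic order, each time by $\pm1/\lceil n/m\rceil$. A map that is affine in each coordinate sends it to a dyadic martingale.

For $p\ge2$, take $m=\min\{d,n\}$ and the map $z\mapsto m^{-1/p}z$. All $n$ increments have norm $m^{-1/p}/\lceil n/m\rceil$.

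For $p\le2$, take $m=\lfloor\min\{b,n\}\rfloor$. The space $L_p(\{-1,1\}^m)$, with the uniform probability measure, embeds isometrically into $\ell_p^d$. Map $z$ to the function $\xi\mapsto\frac12\prod_i(1+z_i\xi_i)$. The product has $L_1$ norm one and $L_\infty$ norm at most $2^m$. Its $L_p$ norm is thus at most $2^{m/p'}\le2$, so the image lies in the unit ball. Every increment has $L_1$ norm, and hence $L_p$ norm, at least $1/(2\lceil n/m\rceil)$.

Both constructions match the lower bounds on $s_X(n)$ up to constants. Theorem 9 completes the proof. ◀

### 5.2 Floors with Shelves

A *floor* is a closed polygon in the Euclidean plane with $h$ disjoint polygonal holes in its interior. Segments must lie in the floor, and distance is the length of a shortest path in it.

▶ **Theorem 12.** *On every floor with $h$ holes, Algorithm 1 has competitive ratio*
$$\mathcal O\!\left(\min\left\{\log k,\ \log(h+2)+\frac{\log k}{\log\log k}\right\}\right).$$
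*For every $h\ge0$ and $k\ge4$, some floor with at most $h$ holes forces a ratio of this order on every randomized algorithm.*

**Proof.** Lemmas 3, 5, and 6 give the bound $\mathcal O(\log k)$. For the other bound, set $\beta=n^{-1/3}/4$. By Lemma 6, the trunks that are slack or not bent have total length $\mathcal O(Pn/\log n)$. Call a tight trunk $e$ *blocked* if a non-contractible polygonal loop of length at most $3|e|$ passes through $x_e$.

*Tight bent trunks that are not blocked.* Let $f$ be an initial child of such a trunk $e$, with $|f|\ge\beta|e|$. The geodesic triangle with side $e$ and third corner $x_f$ has perimeter at most $3|e|$. So it is contractible, and it lifts to a geodesic triangle in the universal cover of the floor. This cover is CAT(0) [8, Chapters II.4 and II.5]: distances within a geodesic triangle are at most those in the Euclidean triangle with the same side lengths.

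By (2), the third corner of that Euclidean triangle is at distance at least $\beta|e|/16$ from the opposite side. Hence the route of $e$ has length at least $(1+\beta^2/256)|e|$. The nonnegative differences between route length and trunk length sum to at most $P$ over $\mathcal H$. So these trunks have total length at most $256P/\beta^2=\mathcal O(Pn^{2/3})$.

*Blocked trunks.* Assume $h\ge1$. Consider points at pairwise distance more than $2\ell$, each lying on a non-contractible polygonal loop of length at most $\ell$. We claim that there are at most $2h$ such points.

Each loop contains a simple closed curve that encloses a nonempty set of holes. These curves are more than $\ell$ apart, so the sets of holes form a laminar family. If two of the sets were equal, the annulus between their curves would lie in the floor, and the curves would be within distance $\ell$. So the sets are distinct, and the claim follows.

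Apply the claim with $\ell=3\cdot2^i$. The ends of all blocked trunks with length in $(2^{i-1},2^i]$ are covered by $2h$ balls of radius $7\cdot2^i$, with both ends of each trunk in a common ball.

Fix a tight trunk $e$, and call a blocked trunk *small* if its length is at most $|e|/(224h)$. Under the map $d(x_e,\cdot)$, the intervals spanned by the ends of small trunks have a union of measure at most $|e|/2$. Expand the route of $e$ recursively at every tight trunk that is not small. The resulting sequence leads from $x_e$ to $p_e$, so its steps other than small trunks have total length at least $|e|/2$. With probability at least $1/4$, the descent from $e$ therefore visits no small trunk. It always visits $\mathcal O(\log(h+2))$ trunks longer than $|e|/(224h)$.

Let $b$ be the maximum, over all starting trunks, of the expected number of blocked trunks visited. We have shown $b\le\mathcal O(\log(h+2))+\frac34b$. By Lemma 6, the blocked trunks have total length $\mathcal O(P\log(h+2))$. This proves the upper bound.

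*Lower bound.* Every floor contains a disk, in which Lemma 8 gives $\Omega(\log k/\log\log k)$. Now let $m=\min\{\lfloor\frac12\log(h+1)\rfloor,\lfloor\log(k-1)\rfloor\}$. We use the diamond graph of [13]: start with one edge, and $m$ times replace every edge by two parallel two-edge paths. This planar graph has $(4^m-1)/3\le h$ bounded faces. Draw its edges as polygonal arcs of equal length, scale this length to $2^{-m}$, and thicken the arcs to narrow corridors.

Request the two ends of the original edge. In round $j=1,\dots,m$, for every two consecutive terminals, choose one of the two branches between them by a fair coin and request its middle vertex. Then $\mathcal{OPT}\le1$. Test balls of radius $2^{-j-1}$ around the new terminals have total radius $1/4$ per round. If the corridors are narrow enough, each ball stays inside its branch and away from the ends of that branch. A point in the ball of a rejected branch then never scores again. As in Step 4 of Lemma 8, the expected cost is at least $m/8$. ◀

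### 5.3 Geometric Graphs

▶ **Theorem 13.** *Let $V$ be a finite subset of a Euclidean square of side $D\ge16$, such that every point of the square is within distance $1/4$ of $V$. Join two nodes when their distance is at most one. On this graph, the optimal competitive ratio of OCDS is $\Theta(\log D/\log\log D)$, for deterministic and for randomized algorithms.*

**Proof.** Process the requested nodes one at a time. If a request is not yet dominated, add it to the solution and pass it to Algorithm 1 as a terminal. On each bought segment, mark points at spacing at most $1/2$, including both ends. Add a nearest node for each mark. The solution stays connected, and a segment of length $\ell$ adds at most $2\ell+2$ nodes.

Let $S^*$ be an optimal solution and let $k$ be the number of terminals. The terminals are more than one apart, so $k\le5|S^*|$ and $k=\mathcal O(D^2)$. They have a Steiner tree of length at most $|S^*|+k$. The upper bound now follows from Corollary 11.

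For the lower bound, take the planar instance of Lemma 8 with $k=\lfloor\sqrt D\rfloor$. Scale it by $D/6$ and start it at the center of the square. Request a nearest node for each terminal. Marking points along the final path as above gives a solution with $\mathcal O(D)$ nodes. Any OCDS algorithm with solution $S$ yields an OST algorithm of cost at most $|S|+2k$: grow a spanning tree of $S$ and attach each terminal to it. Hence $\mathbb E|S|\ge\Omega(D\log k/\log\log k)-2k$, which proves the claim. ◀

Consider $N$ uniform points in the unit square with connection radius $r$, the graph model simulated in [12]. Suppose $C\sqrt{(\log N)/N}\le r\le1/16$ for a sufficiently large constant $C$. With high probability, every cell of a grid of side about $r/6$ contains a node. Theorem 13 then applies with $D=1/r$. At the lower end of this range, the optimal ratio is $\Theta(\log N/\log\log N)$.

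## 6 Open problems

The competitive ratio of OST in a normed space is now determined, up to constants, by martingales in its unit ball. A natural next question is whether the same formula holds for the online Steiner forest problem. Our proof of (2) uses the fact that each terminal may be connected to its nearest predecessor, which can be wasteful in a forest. We also do not know whether spurs can be treated like trunks, that is, whether always connecting to the nearest point of the network is optimal in every norm. Our constants are large, and the leading constant is open even in the plane. Finally, Hamann *et al.* [12] proposed stations that are leased for a limited time. It would be interesting to learn how the stiffness of the norm interacts with the number of lease types.

## A Proof of Lemma 5

**Proof.** Put a trunk $e$ in *class* $i$ if $2^i\le|e|<2^{i+1}$. Keep only the classes in one residue class modulo $12$, chosen so that the kept trunks have total length $W_1\ge W/12$. We process the nonempty kept classes in increasing order, except for the last one. For each class, we either place many of its trunks in $\mathcal H$ or find another way to pay for it.

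We maintain an abstract tree $\Gamma$ with the following properties.

- Its nodes are labeled with terminals, and labels may repeat. The length of an edge is the distance between its labels.
- Every end of an unprocessed kept trunk is the label of some node.
- Each edge stores a sequence of steps between its labels. These steps are plain or are trunks already placed in $\mathcal H$.

Stored steps may be moved or discarded, but they are never copied. Initially, $\Gamma$ is a minimum spanning tree, and each edge stores one plain step.

Consider class $i$, and let $r=2^i$. Suppose it has $m$ trunks, and let $q\ge1$ be the number of trunks in later kept classes. For each end of these later trunks, fix one node with that label and call it a *pin*. There are between $2$ and $2q$ pins.

Let $\Gamma_0$ be the smallest subtree containing all pins, and let $\tau=\mathrm{len}(\Gamma)-\mathrm{len}(\Gamma_0)$. Cutting $\Gamma_0$ at the pins and at its branching nodes gives at most $4q$ paths. For each subtree hanging off a node of $\Gamma_0$, splice a closed tour of that subtree into one of the paths containing the node. Nodes are duplicated as needed. The first traversal of an edge keeps its stored steps, and the second stores a new plain step.

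We obtain a tree $\widetilde\Gamma$ of length $\mathrm{len}(\Gamma)+\tau$. It consists of at most $4q$ paths, called *strands*, that meet only at their ends. All pins are ends of strands. For each trunk $e$ of the current class, fix a strand and a node on it labeled $x_e$, called the *$x$-node* of $e$. Fix a *$p$-node* in the same way. By (1),
$$\text{a path containing the $x$-nodes of $j$ trunks has length at least }(j-1)r.\tag{4}$$

To *straighten* a strand means to replace it by a single edge that stores the concatenation of its steps. We construct the next tree $\Gamma'$ in one of three ways, and write $\Delta=\mathrm{len}(\Gamma)-\mathrm{len}(\Gamma')$.

*Case 1: $m\le384q$ or $\tau\ge mr/64$.* Straighten all strands. The result is no longer than $\Gamma_0$, so $\Delta\ge\tau$. Hence $mr\le384qr+64\Delta$.

*Case 2: Case 1 fails, and at least $m/2$ trunks have their two nodes on different strands.* Declare each strand a *donor* or a *receiver*. Call a trunk *useful* if its $x$-node is on a donor and its $p$-node is on a receiver. A random declaration shows that we can make at least $m/8$ trunks useful.

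Treat the donors one at a time. Consider a donor that carries the $x$-nodes of $j\ge3$ useful trunks. Its inner nodes still have degree two, so removing its edges and inner nodes would split the current tree into two parts. At least $j/2$ of these trunks have their $p$-nodes in the same part. Let $u$ be the end of the donor in that part. Among these trunks, choose the trunk $e$ whose $x$-node is farthest from $u$ along the donor.

Delete the edges and inner nodes between $u$ and this $x$-node. Add an edge from the $x$-node to the $p$-node of $e$, storing a new plain step. The result is again a tree, and it contains all pins, all receivers, and all untreated donors. By (4), its length has dropped by at least $(j/2-3)r$. Donors with $j\le2$ are left alone, and the same bound holds for them trivially.

Let $\Gamma'$ be the final tree. The total drop from $\widetilde\Gamma$ is at least $mr/16-12qr\ge mr/32$. Since $\tau<mr/64$, we get $\Delta\ge mr/64$. The new plain steps have total length at most $\tau+8qr\le3\Delta$.

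*Case 3: Case 1 fails, and more than $m/2$ trunks have both nodes on the same strand.* Each of these trunks spans a subpath of its strand. On each strand, take a minimal family of these subpaths that covers the $x$-nodes of all these trunks. Split it into two families of disjoint subpaths, and keep the one that covers more of those $x$-nodes. The kept subpaths cover at least $m/4$ of the $x$-nodes in total.

Place the corresponding trunks in $\mathcal H$, and let $W^{(i)}$ be their total length. The route of such a trunk $e$ is the concatenation of the steps stored on its subpath. Replace the subpath by one edge that stores the single step $e$. Then straighten all strands.

As in Case 1, $\Delta\ge\tau$. By (4), replacing a subpath that covers $j$ of the $x$-nodes saves at least $(j-3)r$. Hence
$$2\Delta\ge\Delta+\tau=\mathrm{len}(\widetilde\Gamma)-\mathrm{len}(\Gamma')\ge mr/4-3W^{(i)},$$
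and so $mr\le8\Delta+12W^{(i)}$.

*Summing up.* Children come from earlier kept classes, so a child of $e$ has length at most $2^{-11}|e|$. Thus we have built a hierarchy. In every case, $\Delta\ge0$ and the new plain steps have total length at most $3\Delta$. The values $\Delta$ sum to at most $L$. Together with the initial tree, this gives $P\le4L$.

A processed class has total length less than $2mr$. For the last class, (1) and a tour of the spanning tree give $mr\le2L$, so its total length is at most $4L$. Therefore
$$W_1\le4L+768\sum qr+128L+24\sum_{e\in\mathcal H}|e|,$$
where the first sum is over the processed classes. A kept trunk $e$ contributes at most $|e|(2^{-12}+2^{-24}+\cdots)=|e|/4095$ to $\sum qr$. So the second term is at most $W_1/2$. We conclude that $W\le12W_1=\mathcal O\bigl(L+\sum_{e\in\mathcal H}|e|\bigr)$. ◀
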